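# An asymptotically exact semilocal convergence criterion for the Gauss–Newton method under center conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a semilocal convergence theorem for the Gauss–Newton method under Häußler's residual condition with constant $\eta<1$. The Jacobian has constant rank and a modulus of continuity $\omega$ at the starting point; it need not be Lipschitz. Let $0<\eta<1$, let $\omega$ be concave and unbounded, and define $R_\eta$ by $\omega(R_\eta)=(1-\eta)/(3-\eta)$. For full column rank, the best dimension-free bound on the first step that guarantees convergence lies between $(1-\eta)R_\eta/\min\{2,4-3\eta\}$ and $(1-\eta)R_\eta$. This determines it asymptotically as $\eta\to1$. For Hölder moduli the same asymptotic formula holds without the full rank assumption. For a center-Lipschitz constant $\gamma_0$ the formula is $(1-\eta)^2/(2\gamma_0)$, and it is unchanged by an additional Lipschitz constant $\gamma$ when $(1-\eta)\gamma/\gamma_0\to\infty$.

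*Mathematics Subject Classification.* 65H10, 65F20, 49M15.

*Key words and phrases.* Gauss–Newton method, semilocal convergence, center-Lipschitz condition, Moore–Penrose pseudoinverse, sharp constant.

## 1. Introduction

Let $F$ be a continuously differentiable map from an open set $\mathcal D\subseteq\mathbb R^i$ to $\mathbb R^j$, and let $J=F'$. We consider the least squares problem for

$$G(x)=\tfrac12\|F(x)\|^2,\tag{1.1}$$

with Euclidean norms throughout. The stationary points of $G$ are the zeros of $J^TF$, or equivalently of $J^+F$, where $J^+$ is the Moore–Penrose pseudoinverse. The Gauss–Newton method (GNM), in the form of Ben-Israel [5], is

$$x_{n+1}=x_n-J^+(x_n)F(x_n)\qquad(n\ge0).\tag{1.2}$$

Häußler [11] studied (GNM) under the condition

$$\|J^+(y)\mathcal R(x)\|\le\eta\|x-y\|,\qquad \mathcal R(x):=(I-J(x)J^+(x))F(x),\tag{1.3}$$

with $0\le\eta<1$. Let $\beta$ bound the first step. Let $\gamma$ and $\gamma_0$ be the Lipschitz and center-Lipschitz constants of $J$, multiplied by a bound for $\|J^+(x_0)\|$. Häußler's criterion is $\gamma\beta\le(1-\eta)^2/2$. Hu, Shen and Li [12] (see also [8, Theorem 14]) relaxed it to

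$$\gamma\beta\le\frac{(1-\eta)^2}{\eta^2-\eta+1+\sqrt{2\eta^2-2\eta+1}}.$$

Argyros and Hilout [3] gave a criterion in terms of both $\gamma$ and $\gamma_0$, recalled in Theorem 2.6. It forces $\gamma_0\beta\le(1-\eta)^2/4$ and $\gamma\beta\le2(1-\eta)$. Further refinements, and versions with majorant functions, appear in [2, 4, 8, 13]. They retain a two-point smoothness condition on $J$. For Newton's method, convergence under center conditions alone is treated in [1, 7, 9, 10].

The Kantorovich-type analyses of (GNM) cited above bound $\|x_n-x_0\|$ by the sum of the step lengths. We bound it separately, by applying (1.3) at every point of the segment $[x_0,x_n]$ and averaging. This gives:

(a) a convergence theorem for any constant rank and any modulus of continuity of $J$ at $x_0$, which contains the convergence statement and error bounds of [3];

(b) the asymptotically exact convergence threshold as $\eta\to1$, for every concave unbounded modulus in full column rank, and for Hölder moduli without restriction on the rank;

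(c) in particular, the sufficient condition $\gamma_0\beta\le(\frac12-o(1))(1-\eta)^2$, with no restriction on $\gamma$. The constant $\frac12$ is best possible, even under the smoothness hypotheses of [3] when $(1-\eta)\gamma/\gamma_0\to\infty$.

For a center-Hölder condition with exponent $\mu$, the usual summation of step bounds falls short of this threshold by an asymptotic factor of at least $1+1/\mu$ (Remark 2.8). We do not determine the exact threshold at a fixed $\eta$, nor the sharp constant when $(1-\eta)\gamma/\gamma_0$ stays bounded.

## 2. Semilocal Convergence Analysis of (GNM)

We write $\overline U(x,R)$ for a closed ball, and put

$$\varepsilon=1-\eta,\qquad \rho_\eta=\frac{\varepsilon}{2+\varepsilon}=\frac{1-\eta}{3-\eta}.$$

For $0\le\rho<1$, the inequality $\eta+2\rho/(1-\rho)<1$ is equivalent to $\rho<\rho_\eta$.

**Definition 2.1.** A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Its mean is $\bar\omega(t)=\int_0^1\omega(\theta t)\,d\theta$.

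Fix a modulus and constants $\beta>0$, $\eta\in[0,1)$, $\gamma\in(0,\infty]$, $\nu\in\{0,1\}$. For $t,s,k\ge0$ with $\omega(t)<1$, and with $\omega,\bar\omega$ evaluated at $t$, set

$$
\begin{aligned}
m&=\bar\omega t+\omega s,\\
M&=(\omega+\bar\omega)s+\bar\omega k+\tfrac32\eta\,\omega\bar\omega t+(1+\omega)\bar\omega m,\\
p(t,s,k)&=\eta t+\min\Big\{\beta+m,\ \frac{\beta+M}{1-\bar\omega}\Big\}.
\end{aligned}\tag{2.1}
$$

Starting from $t_0=k_0=0$ and $s_0=\beta$, define

$$
\begin{aligned}
k_{n+1}&=k_n+\nu\,\omega(t_n)s_n,\\
t_{n+1}&=\min\Big\{t_n+s_n,\ \sqrt{p(t_n,s_n,k_{n+1})^2+k_{n+1}^2}\Big\},\\
s_{n+1}&=\Big(\eta+\frac{E_n}{1-\omega(t_{n+1})}\Big)s_n,
\end{aligned}\tag{2.2}
$$

where

$$E_n=\min\Big\{\frac{\gamma s_n}2,\ \omega(t_n)+\int_0^1\omega\big((1-\theta)t_n+\theta t_{n+1}\big)\,d\theta\Big\}.$$

For $\gamma=\infty$ the first entry of this minimum is omitted. The data are *admissible* if $\omega(t_n)<1$ for all $n$, $\sum s_n<\infty$, and $t^\star:=\sup t_n$ satisfies $\omega(t^\star)<1$.

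The value $\nu=0$ will correspond to full column rank. The first lemma gives explicit tests for admissibility.

**Lemma 2.2.** *For every $\gamma\in(0,\infty]$, each of the following conditions implies that the data are admissible, that $t^\star\le R$, and that $s_n\to0$ geometrically.*

**(C1)** $\ \nu=0$, $\ \omega(R)<\rho_\eta$, *and* $\ \beta\le\dfrac{\varepsilon R}{\min\{2,\,1+3\varepsilon\}}$.

**(C2)** $\ \omega(R)\le\dfrac{\varepsilon}{2+3\varepsilon^{1/3}}$ *and* $\ \beta\le\dfrac{\varepsilon R}{1+2\varepsilon^{1/3}}$.

**(C3)** $\ \omega(t)=\gamma_0t$, $\ R=\dfrac{\varepsilon}{(3+\varepsilon)\gamma_0}$, *and* $\ \gamma_0\beta\le\dfrac{\varepsilon^2}5$.

**(C4)** $\ \nu=0$, $\ \omega(t)=\gamma_0t$, $\ R=\dfrac{\rho_\eta}{\gamma_0}$, *and* $\ \gamma_0\beta\le\dfrac{\varepsilon^2}{\min\{4,\,2+5\varepsilon\}}$.

*Proof.* We have $k_1=0$ and $t_1=\beta<R$. Suppose that $\omega(R)\le\rho<\rho_\eta$, and put $q=\eta+2\rho/(1-\rho)<1$. Let $\sigma\ge s_1$. The choice $\sigma=\beta$ is allowed, since $s_1\le q\beta$. Put $k=\nu\rho\sigma/(1-q)$ and $\kappa=k/R$. It suffices to verify

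$$\kappa\le\tfrac12,\qquad p(R,\sigma,k)\le\big(1-\tfrac35\kappa^2\big)R.\tag{2.3}$$

Indeed, (2.3) implies $p(R,\sigma,k)^2+k^2\le R^2$. If $t_1,\dots,t_n\le R$, then $s_l\le\sigma q^{l-1}$ for $1\le l\le n$, so $k_{n+1}\le k$. Since $p$ is nondecreasing in each argument, $t_{n+1}\le R$. The assertions follow by induction.

For $\sigma=\beta$, the inequalities $\bar\omega(R)\le\omega(R)\le\rho\le\varepsilon/2$ give

$$m\le\rho(R+\beta),\qquad \beta+M\le(1+2\rho+\rho^2+\rho^3)\beta+\rho k+\tfrac52\rho^2R.\tag{2.4}$$

*Case (C1).* Here $k=0$, and we must show $p(R,\beta,0)\le R$. For this estimate we may use (2.4) with $\rho=\rho_\eta$. If $\beta\le\varepsilon R/2$, then

$$\beta+m\le(1+\rho_\eta)\varepsilon R/2+\rho_\eta R=\varepsilon R.$$

In the remaining case, $\varepsilon\le1/3$ and $\beta\le\varepsilon R/(1+3\varepsilon)$. By (2.4), the inequality $\beta+M\le(1-\rho_\eta)\varepsilon R$ follows from

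$$(4+8\varepsilon+5\varepsilon^2)\beta\le(4-\varepsilon/2)\,\varepsilon R.$$

This holds because $4+8\varepsilon+5\varepsilon^2\le(1+3\varepsilon)(4-\varepsilon/2)$ for $\varepsilon\le7/13$.

*Case (C2).* Put $w=\varepsilon^{1/3}$, $\rho=\varepsilon/(2+3w)$, $\sigma=\beta$ and $b=\beta/(\varepsilon R)\le1/(1+2w)$. Then $\rho\le w^2/5$ and $1-q\ge\varepsilon w/(1+w)$. Hence $k\le\beta/(2w)$ and $\kappa\le bw^2/2\le1/2$. By (2.4),

$$
\begin{aligned}
\frac{\beta+M}{\varepsilon R}+\rho+\frac{3\kappa^2}{5\varepsilon}
&\le b\Big(1+\frac w2\Big)+\frac{bw}{10}+\frac w{10}+\frac w5+\frac{3bw}{20}\\
&\le\frac{1+3w/4}{1+2w}+\frac{3w}{10}\le1.
\end{aligned}
$$

Thus $\beta+M\le(1-\rho)(\varepsilon-\frac35\kappa^2)R$, which gives (2.3).

In the last two cases we rescale so that $\gamma_0=1$. Since $\beta\le\varepsilon/4$,

$$s_1\le\Big(\eta+\frac{\beta}{2(1-\beta)}\Big)\beta\le g\beta,\qquad g:=1-\frac{5\varepsilon}6.$$

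We take $\sigma=g\beta$, so that $m=R^2/2+R\sigma$. Note that $\varepsilon g\le3/10$ and $\varepsilon g^2\le8/45$.

*Case (C3).* With $\rho=R$ we have $1-q=\varepsilon/3$ and $\kappa\le3\varepsilon g/5<1/2$. Moreover,

$$\frac{\beta+m}{\varepsilon R}+\frac{3\kappa^2}{5\varepsilon}\le\Big[\frac{3+\varepsilon}5+\frac1{2(3+\varepsilon)}+\frac{\varepsilon g}5\Big]+\frac{27}{125}\varepsilon g^2.$$

The bracket has derivative at least $\frac1{15}-\frac1{18}>0$ on $[0,1]$, and equals $\frac{23}{24}$ at $\varepsilon=1$. The last term is at most $\frac{24}{625}<\frac1{24}$. So (2.3) holds.

*Case (C4).* We show that $p(R,\sigma,0)<R$. By continuity, (2.3) then holds at a slightly smaller radius, where $\omega<\rho_\eta$. If $\beta\le\varepsilon^2/4$, then

$$\frac{\beta+m}{\varepsilon R}\le\frac{2+\varepsilon}4+\frac1{2(2+\varepsilon)}+\frac{\varepsilon g}4\le\frac{11}{12}+\frac3{40}<1.$$

Otherwise $\varepsilon\le2/5$ and $\beta\le\varepsilon^2/(2+5\varepsilon)$. From (2.1) and $R\le\varepsilon/2$ we get $M\le R^3+2R\beta$. Therefore

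$$\frac{\beta+M}{\varepsilon R}+\frac R2\le\frac{2+3\varepsilon}{2+5\varepsilon}+\frac{\varepsilon}{2+\varepsilon}<1.\qquad\square$$

We also use a standard perturbation result; see [15] and [3, Lemma 2.3].

**Lemma 2.3.** *Let $A,B$ be matrices of the same size, with $\operatorname{rank}A\le\operatorname{rank}B$ and $\|B^+\|\,\|A-B\|\le\rho<1$. Then*

$$\operatorname{rank}A=\operatorname{rank}B,\qquad\|A^+\|\le\frac{\|B^+\|}{1-\rho},\qquad\|(I-B^+B)A^+A\|\le\rho.$$

The last inequality follows from $B^+B(I-A^+A)=B^+(B-A)(I-A^+A)$, because $\|(I-P)Q\|=\|P(I-Q)\|$ for orthogonal projections $P,Q$ of equal rank.

We say that **(H)** holds on a convex set $\mathcal D_0\subseteq\mathcal D$ containing $x_0$ if, for all $x,y\in\mathcal D_0$, inequality (1.3) holds and

$$\operatorname{rank}J(x)\le\operatorname{rank}J(x_0)=r,\qquad r\ge1,\tag{2.5}$$

$$\|J^+(x_0)F(x_0)\|\le\beta,\qquad\|J^+(x_0)\|\le\beta_0,\tag{2.6}$$

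$$\beta_0\|J(x)-J(x_0)\|\le\omega(\|x-x_0\|),\tag{2.7}$$

$$\beta_0\|J(x)-J(y)\|\le\gamma\|x-y\|.\tag{2.8}$$

Condition (2.8) is void when $\gamma=\infty$. We write $J_0=J(x_0)$ and $\Pi=J_0^+J_0$. In the next two proofs we translate $x_0$ to $0$ and replace $F$ by $\beta_0F$. This preserves (1.2) and (1.3), and makes $\beta_0=1$.

The following lemma is the main new estimate.

**Lemma 2.4.** *Assume (H). Let $x\in\mathcal D_0$, $d=-J^+(x)F(x)$ and $x^+=x+d$. Suppose that*

$$\|x-x_0\|\le t,\qquad\omega(t)<1,\qquad\|d\|\le s,\qquad\|(I-\Pi)(x^+-x_0)\|\le k.$$

*Then $\|\Pi(x^+-x_0)\|\le p(t,s,k)$.*

*Proof.* For $\theta\in[0,1]$ put $J_\theta=J(\theta x)$, $C_\theta=J_\theta-J_0$ and $\omega_\theta=\omega(\theta t)$, so that $\|C_\theta\|\le\omega_\theta$. Let $\Delta=\mathcal R(x)-\mathcal R(0)$. Two applications of (1.3) give

$$\|J_\theta^+\Delta\|\le\eta(1-\theta)\|x\|+\eta\theta\|x\|\le\eta t\qquad(0\le\theta\le1).\tag{2.9}$$

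Let $d_0=-J_0^+F(0)$ and $\lambda=\|\Pi x^+\|$. Since $\mathcal R(x)=F(x)+J(x)d$ and $\mathcal R(0)=F(0)+J_0d_0$, we have

$$\Delta=J_0y+e,\qquad y=\Pi x^+-d_0,\qquad e=\int_0^1C_\theta x\,d\theta+C_1d.\tag{2.10}$$

Here $\|e\|\le m$ and $\Pi y=y$. So (2.9) at $\theta=0$ gives

$$\|y\|\le\eta t+m.\tag{2.11}$$

Hence $\lambda\le\eta t+\beta+m$, which is the first of the two required bounds.

For the second we may assume $\lambda>\eta t$. Define

$$v=\Pi x^+/\lambda,\qquad\ell=(J_0^+)^Tv,\qquad a_\theta=C_\theta^T\ell,\qquad\bar a=\int_0^1a_\theta\,d\theta.$$

Then $\|\ell\|\le1$, $J_0^T\ell=v$, $\|a_\theta\|\le\omega_\theta$ and $\|\bar a\|\le\bar\omega$. By (2.10),

$$\langle\ell,\Delta\rangle\ge\lambda-\beta+\langle\bar a,x\rangle-\omega s.\tag{2.12}$$

To bound the same quantity from above, split $\Delta$ using the orthogonal projection $P_\theta=J_\theta J_\theta^+$. By (2.9) and the inequality $\|z\|\le(1+\|z\|^2)/2$,

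$$\langle\ell,P_\theta\Delta\rangle=\langle v+a_\theta,J_\theta^+\Delta\rangle\le\eta t\big(1+\langle v,a_\theta\rangle+\tfrac12\omega_\theta^2\big).$$

Next, $(I-P_\theta)J_0=-(I-P_\theta)C_\theta$. Since $\ell=J_0J_0^+\ell$ and $\|J_0^+\ell\|\le1$, this identity gives $\|(I-P_\theta)\ell\|\le\omega_\theta$. With (2.10) and (2.11), it also gives

$$\|(I-P_\theta)\Delta\|\le\omega_\theta(\eta t+m)+m.$$

Consequently, for every $\theta$,

$$\langle\ell,\Delta\rangle\le\eta t+\eta t\langle v,a_\theta\rangle+\tfrac32\eta t\,\omega_\theta^2+(\omega_\theta^2+\omega_\theta)m.$$

Integrate over $\theta$, use $\int_0^1\omega_\theta^2\,d\theta\le\omega\bar\omega$, and compare with (2.12). This yields

$$\lambda-\eta t\le\beta+\omega s+\langle\bar a,\eta tv-x\rangle+\tfrac32\eta\,\omega\bar\omega t+(1+\omega)\bar\omega m.$$

Finally,

$$\eta tv-x=(\eta t-\lambda)v-(I-\Pi)x^++d,$$

so the remaining inner product is at most $\bar\omega(\lambda-\eta t+k+s)$. Thus $(1-\bar\omega)(\lambda-\eta t)\le\beta+M$. $\square$

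We can now prove the convergence theorem.

**Theorem 2.5.** *Assume (H). Put $\nu=0$ if $r=i$, and $\nu=1$ otherwise. Suppose that the data are admissible and that $\overline U(x_0,t^\star)\subseteq\mathcal D_0$. In particular, it suffices that one of (C1)–(C4) holds and $\overline U(x_0,R)\subseteq\mathcal D_0$.*

*Then $J$ has rank $r$ on $\overline U(x_0,t^\star)$. The iterates of (GNM) stay in this ball and converge to a zero $x^\star$ of $J^+F$. For all $n\ge0$,*

$$\|x_n-x_0\|\le t_n,\qquad\|x_{n+1}-x_n\|\le s_n,\qquad\|x_n-x^\star\|\le\sum_{l\ge n}s_l,\tag{2.13}$$

*and $\limsup\|x_n-x^\star\|^{1/n}\le\eta$.*

*If $r=i$, then $J^+F$ has at most one zero in $\{x\in\mathcal D_0:\omega(\|x-x_0\|)<\rho_\eta\}$, whether or not $F$ vanishes there.*

*Proof.* The rank statement follows from Lemma 2.3. Put $d_n=-J^+(x_n)F(x_n)$. We prove by induction that

$$\|x_n\|\le t_n,\qquad\|(I-\Pi)x_n\|\le k_n,\qquad\|d_n\|\le s_n.$$

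These inequalities hold for $n=0$. Assume them for $n$.

Since $d_n=J^+(x_n)J(x_n)d_n$, Lemma 2.3 gives $\|(I-\Pi)d_n\|\le\omega(t_n)s_n$. If $r=i$, then $\Pi=I$. In both cases $\|(I-\Pi)x_{n+1}\|\le k_{n+1}$. Lemma 2.4 and Pythagoras' theorem bound $\|x_{n+1}\|$ by the square root in (2.2), and the triangle inequality bounds it by $t_n+s_n$. Hence $\|x_{n+1}\|\le t_{n+1}$, and $x_{n+1}\in\mathcal D_0$.

The next step is estimated in the classical way [6, 11], from

$$F(x_{n+1})=\mathcal R(x_n)+\int_0^1\big(J(x_n+\theta d_n)-J(x_n)\big)d_n\,d\theta.\tag{2.14}$$

By (2.7) and (2.8), the integral has norm at most $E_ns_n$. Apply $J^+(x_{n+1})$, using (1.3) for the first term and Lemma 2.3 for the second. This gives $\|d_{n+1}\|\le s_{n+1}$ and completes the induction.

Since $\sum s_n<\infty$, the iterates converge and (2.13) holds. Passing to the limit in

$$J^T(x_n)F(x_n)=-J^T(x_n)J(x_n)d_n$$

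shows that $x^\star$ is stationary. By continuity of $J$ at $x^\star$, identity (2.14) also gives $\|d_{n+1}\|\le(\eta+o(1))\|d_n\|$. This proves the rate.

Let $r=i$, and let $x,z$ be zeros of $J^+F$ in the stated set. Put $\rho=\omega(\max\{\|x\|,\|z\|\})<\rho_\eta$. Since $F(z)=\mathcal R(z)$ and $J^+(x)J(x)=I$,

$$0=x-z+J^+(x)\mathcal R(z)+J^+(x)\int_0^1\big(J(z+\theta(x-z))-J(x)\big)(x-z)\,d\theta.$$

Hence $\|x-z\|\le\big(\eta+2\rho/(1-\rho)\big)\|x-z\|$, and $x=z$. $\square$

For comparison, here is the convergence statement of Argyros and Hilout in our notation.

**Theorem 2.6** ([3, Lemma 2.2 and Theorem 2.4]). *Assume (H) with $i\le j$, $\omega(t)=\gamma_0t$ and $0<\gamma_0\le\gamma<\infty$. Let $\alpha$ be the positive root of $2\gamma_0\alpha^2+\gamma\alpha-\gamma=0$, and suppose that*

$$\eta<\alpha,\qquad\beta\le\min\Big\{\frac{(\alpha-\eta)(1-\alpha)}{\gamma_0},\ \frac{2(\alpha-\eta)}{\gamma+2\alpha\gamma_0}\Big\}.\tag{2.15}$$

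*Define $u_0=0$, $h_0=\beta$, and*

$$u_{n+1}=u_n+h_n,\qquad h_{n+1}=\frac{\gamma h_n+2\eta}{2(1-\gamma_0u_{n+1})}\,h_n.$$

*Then $0<h_n\le\alpha^n\beta$, so $u_n$ increases to a limit $u^\star$. If $\overline U(x_0,u^\star)\subseteq\mathcal D_0$, then (GNM) converges to a zero $x^\star$ of $J^+F$, with $\|x_{n+1}-x_n\|\le h_n$ and $\|x_n-x^\star\|\le u^\star-u_n$.*

**Proposition 2.7.** *Under the hypotheses of Theorem 2.6, Theorem 2.5 applies, and*

$$t_n\le u_n,\qquad s_n\le h_n,\qquad\sum_{l\ge n}s_l\le u^\star-u_n.$$

*Proof.* We have $\gamma_0u^\star\le\gamma_0\beta/(1-\alpha)\le\alpha-\eta<1$. If $t_n\le u_n$ and $s_n\le h_n$, then $t_{n+1}\le t_n+s_n\le u_{n+1}$, and

$$s_{n+1}\le\Big(\eta+\frac{\gamma h_n}{2(1-\gamma_0u_{n+1})}\Big)h_n\le h_{n+1}.$$

The inequalities and admissibility follow by induction. $\square$

**Remark 2.8.** (a) Condition (2.15) implies $\gamma_0\beta\le\varepsilon^2/4$. It also implies $\gamma\beta\le2\varepsilon$. By (C4), when $r=i$ the first of these inequalities alone gives convergence, without (2.8), provided $\overline U(x_0,\rho_\eta/\gamma_0)\subseteq\mathcal D_0$.

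(b) To see what Lemma 2.4 contributes, take $\gamma=\infty$ and $\eta>0$, and replace the second line of (2.2) by the usual rule $t_{n+1}=t_n+s_n$. Suppose that the resulting sequences are admissible. The ratios $s_{n+1}/s_n$ are nondecreasing, so they are all below $1$. Thus $s_n\le\beta$ and $\omega(t^\star)\le\varepsilon/2$. Moreover,

$$s_{n+1}\ge\eta s_n+2\int_{t_n}^{t_{n+1}}\omega(t)\,dt-\beta\big(\omega(t_{n+1})-\omega(t_n)\big).$$

Summing over $n$ gives $(1-\varepsilon/2)\beta\le\int_0^{t^\star}(\varepsilon-2\omega(t))\,dt$. For $\omega(t)=\gamma_0t^\mu$, this forces

$$\Big(1-\frac\varepsilon2\Big)\beta\le\frac{\mu}{1+\mu}\ \varepsilon\Big(\frac{\varepsilon}{2\gamma_0}\Big)^{1/\mu}.\tag{2.16}$$

As $\eta\to1$, condition (C2) removes the factor $\mu/(1+\mu)$. The next section shows that no further asymptotic gain is possible.

## 3. Special Cases and Applications

Two-cycles are the classical means of showing that a convergence radius for Newton's method is optimal; see [14]. In the construction below, the iterates travel a distance of about $\beta/\varepsilon$ in one coordinate, and are then trapped in an oscillation of the other.

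**Theorem 3.1.** *Let $0<\eta<1$ and $0<\delta\le1$. Let $\omega$ be a modulus with $\liminf_{t\downarrow0}\omega(t)/t>0$, and suppose that*

$$\omega(R)\ge(1+\delta)\rho_\eta,\qquad\beta=(1+\delta)\varepsilon R.$$

*For every $R'\ge3R$ there are a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^3$ and a point $x_0$ with the following properties. Hypothesis (H) holds on $\mathcal D_0=\overline U(x_0,R')$ with $r=2$ and some finite $\gamma$. The iterates of (GNM) remain in $\mathcal D_0$ and do not converge.*

*If $\eta\ge1/2$, one may take $\gamma=C_\delta/R$, where $C_\delta$ depends only on $\delta$.*

*Proof.* **Step 1: parameters.** Put $\tau=\min\{\delta/10,\eta/2\}$, and

$$\varepsilon_1=(1+\tau)\varepsilon,\qquad\eta_1=1-\varepsilon_1=\eta-\tau\varepsilon>0,$$

$$\zeta=(1+3\tau)\varepsilon_1,\qquad\rho=\frac{\zeta}{2+\zeta},\qquad\kappa=\frac{\eta_1}{1+\zeta}.$$

Then $2\rho/(1-\rho)=\zeta<2\varepsilon$ and $\rho\le(1+\tau)(1+3\tau)\rho_\eta$. Also

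$$z_\star:=\zeta\,\frac{1+\kappa}{1-\kappa}=\frac{(1+3\tau)(2+3\tau\varepsilon_1)}{2+3\tau}\in(1+\tau,2).$$

Let $L=R/(1-\tau)$, $b=\varepsilon_1L$ and $L_n=L(1-\eta_1^n)$. Let $N$ be the least integer with $\eta_1^N\le\tau$, so that $L_N\ge R$. Set

$$\ell=L_{N+1}-L_N=b\eta_1^N,\qquad c=\frac{\tau\ell}6,\qquad a=\frac{\kappa^{N+1}c}{z_\star}\le c.$$

**Step 2: the map.** Fix a smooth function $X:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1/2,\infty)$, and satisfies $|X'|\le3$. Fix a smooth, odd, compactly supported function $\Psi$, depending only on $\tau$, with

$$|\Psi|\le1,\qquad|\Psi'|\le1,\qquad\Psi(z)=2-z\quad\text{on }[1+\tau,2].$$

For $x=(\xi_1,\xi_2)$, define $f=(f_1,f_2)$ by

$$f_1(x)=\xi_1,\qquad f_2(x)=\xi_2+\rho a\,X\Big(\frac{\xi_1-L_N}{\ell}\Big)\Psi\Big(\frac{\xi_2}a\Big).$$

Then $f'(x)=I$ for $\xi_1\le L_N$, and everywhere

$$|\partial_2f_2-1|\le\rho,\qquad|\partial_1f_2|\le\tau\rho/2.\tag{3.1}$$

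For $w\in\mathbb R^2$, let $\varphi(w)=(-\eta_1w_1^2+\kappa w_2^2)/2$. Put

$$u(x)=(\nabla\varphi)(f(x))=(-\eta_1\xi_1,\ \kappa f_2(x)).$$

For a large parameter $\Lambda$, to be chosen last, set

$$F(x)=\Big(f_1(x)-b,\ f_2(x),\ \Lambda+\frac{\varphi(f(x))}\Lambda\Big),\qquad x_0=(0,c).$$

The Jacobian has rank $2$ everywhere, and $\|J^+(x_0)\|\le1$. We take $\beta_0=1$. Direct computation gives, uniformly on $\mathcal D_0$,

$$J^+=(f')^{-1}\big(I+\Lambda^{-2}uu^T\big)^{-1}\big[\,I\ \ \ \Lambda^{-1}u\,\big],\qquad\mathcal R=\big(1+O(\Lambda^{-2})\big)\,(-u,\Lambda),\tag{3.2}$$

where the factor $1+O(\Lambda^{-2})$ is a scalar. As $\Lambda\to\infty$, the Gauss–Newton map therefore converges uniformly on $\mathcal D_0$ to

$$T(x)=x-f'(x)^{-1}\big(\varepsilon_1\xi_1-b,\ (1+\kappa)f_2(x)\big).\tag{3.3}$$

**Step 3: verification of (H).** We have

$$\|T(x_0)-x_0\|\le b+2c\le(1+\tau/3)b<(1+\delta)\varepsilon R.$$

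So (2.6) holds for large $\Lambda$.

On $\mathcal D_0$ the third row of $J$ has Lipschitz constant $O(1/\Lambda)$. If $\|x-x_0\|\le R$, then $f'(x)=I$. Since $\omega(t)/t$ has a positive lower bound on $(0,R]$, condition (2.7) holds at these points for large $\Lambda$. At all other points, (3.1) gives

$$\|f'(x)-I\|\le(1+\tau/2)\rho<(1+\delta)\rho_\eta\le\omega(R).$$

So (2.7) holds there too for large $\Lambda$.

By (3.2), uniformly for $x,y\in\mathcal D_0$,

$$J^+(y)\mathcal R(x)=e+O(\Lambda^{-2})\|x-y\|,\qquad e=f'(y)^{-1}\big(u(y)-u(x)\big).$$

Write $y-x=(h_1,h_2)$. Then $e_1=-\eta_1h_1$, and (3.1) gives

$$|e_2|\le\frac{\kappa(1+\rho)|h_2|+\tau\rho|h_1|}{1-\rho}=\eta_1|h_2|+\frac{\tau\zeta}2|h_1|.$$

Hence $\|e\|\le(\eta_1+\tau\zeta/2)\|x-y\|$. Since $\eta_1+\tau\zeta/2<\eta$, condition (1.3) holds for large $\Lambda$.

Condition (2.8) holds with a finite $\gamma$ because $F$ is smooth. Now let $\eta\ge1/2$. Then $\tau=\delta/10$ and $\eta_1\ge2/5$. Minimality of $N$ gives $\eta_1^{N+1}\ge4\tau/25$. Since $1+\zeta\le1+2\varepsilon_1\le\eta_1^{-2}$, we have $\kappa\ge\eta_1^3$. It follows that $a\ge c_\delta\varepsilon R$, where $c_\delta>0$ depends only on $\delta$.

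Because $a\le\ell$, the second derivatives of $f$ are bounded by $\rho/a$ times a constant depending only on $\delta$. As $\rho\le\varepsilon$, condition (2.8) holds with $\gamma=C_\delta/R$ for large $\Lambda$.

**Step 4: divergence.** The first coordinate of $T(x)$ is $L+\eta_1(\xi_1-L)$. For $\xi_1\le L_N$, the second is $-\kappa\xi_2$. Hence

$$T^n(x_0)=\big(L_n,(-\kappa)^nc\big)\qquad(0\le n\le N+1).$$

Consider the disjoint compact rectangles

$$K^\pm=\big\{x:\ |\xi_1-L|\le L-L_N-\ell/2,\ \ 1+\tau\le\pm\xi_2/a\le2\big\}.$$

These rectangles and the points above lie in the interior of $\overline U(x_0,3R)$. By the choice of $a$, the point $T^{N+1}(x_0)$ is interior to one of the rectangles.

On $K^\pm$ the factor $X$ in $f_2$ equals $1$ and has zero derivative. Writing $\xi_2=\pm az$, we find from (3.3) that the second coordinate of $T(x)$ is

$$\mp a\big(\kappa z+\zeta(1+\kappa)\big)=\mp a\big(z_\star+\kappa(z-z_\star)\big).$$

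So $T$ maps $K^\pm$ into the interior of $K^\mp$. By uniform convergence, the Gauss–Newton map does the same for large $\Lambda$. For large $\Lambda$ its iterates $x_0,\dots,x_{N+1}$ also lie in $\mathcal D_0$, with $x_{N+1}\in K^+\cup K^-$. From then on the iterates alternate between $K^+$ and $K^-$, so they do not converge. $\square$

**Application 3.2** (the convergence threshold). Let $0<\eta<1$, and let $\omega$ be a concave unbounded modulus. Then $\omega$ is strictly increasing, and we put $R_\eta=\omega^{-1}(\rho_\eta)$.

Consider all problems, in any dimensions, that satisfy (H) with $\overline U(x_0,R_\eta)\subseteq\mathcal D_0$. Let $\beta^\sharp$ be the supremum of those $\beta$ for which (GNM) stays in $\mathcal D_0$ and converges for every such problem. Define $\beta^\sharp_{\rm full}\ge\beta^\sharp$ in the same way, using only problems with $r=i$.

*(a) If $\gamma=\infty$, then*

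$$\frac{(1-\eta)R_\eta}{\min\{2,\,4-3\eta\}}\le\beta^\sharp_{\rm full}\le(1-\eta)R_\eta.$$

*In particular, $\beta^\sharp_{\rm full}\sim(1-\eta)R_\eta$ as $\eta\to1$, uniformly in $\omega$.*

*(b) If $\gamma=\infty$ and $\omega(t)=\gamma_0t$, then*

$$\frac{(1-\eta)^2}{\min\{4,\,7-5\eta\}}\le\gamma_0\beta^\sharp_{\rm full}\le\frac{(1-\eta)^2}{3-\eta}.$$

*(c) Let $\omega(t)=\gamma_0t^\mu$ with fixed $\mu\in(0,1]$, and let $\eta\to1$. Suppose that $\gamma=\infty$, or that $\gamma$ varies so that $\gamma R_\eta\to\infty$. Then*

$$\beta^\sharp\sim\beta^\sharp_{\rm full}\sim(1-\eta)\Big(\frac{1-\eta}{2\gamma_0}\Big)^{1/\mu}.$$

*For $\mu=1$, this says that $\gamma_0\beta^\sharp\sim\frac12(1-\eta)^2$ whenever $(1-\eta)\gamma/\gamma_0\to\infty$.*

*Proof.* The lower bounds in (a) and (b) follow from Theorem 2.5, using (C1) with $R\uparrow R_\eta$ and (C4), respectively. For the upper bounds, fix $R>R_\eta$. Theorem 3.1 applies for all small $\delta$, so $\beta^\sharp_{\rm full}\le\varepsilon R$. Now let $R\downarrow R_\eta$.

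In (c), the largest radius allowed by (C2) is $(1-o(1))R_\eta$. Hence $\beta^\sharp\ge(1-o(1))\varepsilon R_\eta$. Conversely, fix $\delta\in(0,1]$ and put $R=(1+\delta)^{1/\mu}R_\eta$. Eventually $\eta\ge1/2$ and $C_\delta/R\le\gamma$. Theorem 3.1 then gives

$$\beta^\sharp_{\rm full}\le(1+\delta)^{1+1/\mu}\,\varepsilon R_\eta.$$

Since $\delta$ is arbitrary and $R_\eta\sim(\varepsilon/(2\gamma_0))^{1/\mu}$, the claim follows. $\square$

We close with a problem that has a nonzero residual and a non-Lipschitz Jacobian.

**Example 3.3.** Let $x_0=0$, $\mathcal D_0=[-0.024,0.024]$, and

$$F(x)=\big(\cos g(x)-0.15,\ \sin g(x)\big),\qquad g(x)=0.013+x+\int_0^xy\sin(1/y)\,dy.$$

On $\mathcal D_0$ we have $\|J(x)\|=g'(x)=1+x\sin(1/x)$, with $g'(0)=1$. So $J$ is not Lipschitz near $x_0$, and Theorem 2.6 does not apply.

We may take $\beta_0=1$ and $\beta=0.00195\ge0.15\sin(0.013)$. Also

$$\|J(x)-J(0)\|\le|g'(x)-1|+|g(x)-g(0)|\le2.02\,|x|.$$

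Since $|g|\le0.038$ on $\mathcal D_0$,

$$|J^+(y)\mathcal R(x)|=\frac{(1-0.15\cos g(x))\,|\sin(g(x)-g(y))|}{g'(y)}\le0.851\cdot\frac{1.024}{0.976}\,|x-y|\le0.9\,|x-y|.$$

Thus (H) holds with $\omega(t)=\gamma_0t$, $\gamma_0=2.02$, $\eta=0.9$ and $\gamma=\infty$. We have

$$\gamma_0\beta=0.003939<0.004=\frac{\varepsilon^2}{2+5\varepsilon},\qquad\frac{\rho_\eta}{\gamma_0}<0.024.$$

So (C4) holds, and (GNM) converges by Theorem 2.5. With the same constants, summation of the step bounds would require $\gamma_0\beta<0.00264$, by (2.16).

## References

1. Argyros, I.K.: *Convergence and Applications of Newton-type Iterations.* Springer, New York, 2008.
2. Argyros, I.K. & George, S.: Expanding the applicability of the Gauss–Newton method for a certain class of systems of equations. *J. Numer. Anal. Approx. Theory* **45** (2016), 3–13.
3. Argyros, I.K. & Hilout, S.: On the semilocal convergence of the Gauss–Newton method using recurrent functions. *J. Korean Soc. Math. Educ. Ser. B: Pure Appl. Math.* **17** (2010), 307–319.
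4. Argyros, I.K. & Hilout, S.: On the solution of systems of equations with constant rank derivatives. *Numer. Algorithms* **57** (2011), 235–253.
5. Ben-Israel, A.: A Newton–Raphson method for the solution of systems of equations. *J. Math. Anal. Appl.* **15** (1966), 243–252.
6. Deuflhard, P. & Heindl, G.: Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM J. Numer. Anal.* **16** (1979), 1–10.
7. Dubin, A.: An improved convergence theorem for the Newton method under relaxed continuity assumptions. arXiv:1503.03543.
8. Gonçalves, M.L.N. & Oliveira, P.R.: Convergence of the Gauss–Newton method for a special class of systems of equations under a majorant condition. arXiv:1206.4103.
9. Gutiérrez, J.M. & Hernández, M.A.: Newton's method under weak Kantorovich conditions. *IMA J. Numer. Anal.* **20** (2000), 521–532.
10. Gutiérrez, J.M., Magreñán, Á.A. & Romero, N.: On the semilocal convergence of Newton–Kantorovich method under center-Lipschitz conditions. *Appl. Math. Comput.* **221** (2013), 79–88.
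11. Häußler, W.M.: A Kantorovich-type convergence analysis for the Gauss–Newton-method. *Numer. Math.* **48** (1986), 119–125.
12. Hu, N., Shen, W. & Li, C.: Kantorovich's type theorems for systems of equations with constant rank derivatives. *J. Comput. Appl. Math.* **219** (2008), 110–122.
13. Li, C., Hu, N. & Wang, J.: Convergence behavior of Gauss–Newton's method and extensions of the Smale point estimate theory. *J. Complexity* **26** (2010), 268–295.
14. Wang, X.: Convergence of Newton's method and uniqueness of the solution of equations in Banach space. *IMA J. Numer. Anal.* **20** (2000), 123–134.
15. Wedin, P.-Å.: Perturbation theory for pseudo-inverses. *BIT* **13** (1973), 217–232.
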